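\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\V{\mathcal{V}}
\def\I{\mathcal{I}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\otheta}{\overline{\theta}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\algoname}{\textsf{Adjacent-BAI}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Complexity of Best-Arm Identification\\ in Non-Stationary Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
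\maketitle

\begin{abstract}
We revisit fixed-budget best-arm identification (BAI) in linear bandits whose parameter may change in every round. Maynard-Zhang, Xiong, Jamieson and Fazel showed that the best achievable error exponent with budget $T$ is of order $T/H$, where $H$ is determined by the gap and by an experimental design on the edges of the convex hull of the arms. We give a short, self-contained proof of both halves of this result. The lower bound follows from one application of Jensen's inequality to a pair of Gaussian likelihood ratios. The upper bound, for their algorithm \algoname, follows from writing the error caused by non-stationarity as an average of sums with independent random signs. The simpler arguments also improve the constants: the exponent goes from $4T/H$ to $T/H$ in the lower bound, and from $T/(36H)$ to $T/(20H)$ in the upper bound.
\end{abstract}

\section{Introduction}
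We consider a learner who has $T$ noisy measurements with which to find the arm of largest average reward, when rewards are linear in a parameter that an adversary varies over time. \citet{mz2026} determined how the difficulty of this task depends on the arm set. Their complexity $H$, recalled in Eq.~\eqref{eq:H}, involves only \emph{adjacent} arms, those joined by an edge of the convex hull. Their main result has two halves. Every algorithm errs with probability at least $\frac14e^{-4T/H}$ on some instance (their Theorem~1). For $T\ge d^2$, with arms and parameters in the unit ball of $\R^d$, their algorithm \algoname{} errs with probability at most $e^{-T/(36H)}$ times the number of neighbors of the best arm (their Theorem~2).

The geometry behind this result is simple, and most of its proof is spent on probability. The lower bound extends the change-of-measure lemmas of \citet{kaufmann2016} to time-varying rewards, passes to a nested optimization problem, relaxes it, and solves the relaxation. The upper bound computes the increments of a Doob martingale for a random permutation, runs Azuma's argument, and controls the resulting sum through the operator norm of a $T\times(T-1)$ matrix. We know of no other proof of the result. We show that \emph{none of these steps is needed}.

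\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{Lower bound from the last round.} All $T$ arms are chosen before the last reward is seen. The adversary can therefore use the last round to decide which two arms compete, without affecting the sampling. A symmetric perturbation of this instance and Jensen's inequality give the bound $\frac14e^{-T/H}$ for every $T$ (Theorem~\ref{thm:lower}).
\item \textbf{Upper bound from swapping pairs.} A centered permuted sum is an average of $T$ sums over disjoint pairs, and swapping a pair changes the sign of its term. This replaces the martingale and matrix computations, and gives the constant $20$ for the same algorithm under the same assumptions (Theorem~\ref{thm:upper}).
\end{itemize}
The proofs use the inequalities of Markov, Jensen and H\"older, the bound $\cosh t\le e^{t^2/2}$, and one classical fact about polytopes, whose proof we include.

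\section{Related Work}
\paragraph{Non-stationary best-arm identification.}
\citet{abbasi2018} treated the adversarial multi-armed problem, and \citet{xiong2024} obtained an exponent of order $T\Delta^2/d$ for linear bandits with gap $\Delta$. The complexity $H$, the algorithm and the reduction to adjacent arms are all due to \citet{mz2026}, whose design refines the $\mathcal{XY}$-optimal design of \citet{soare2014}.

\paragraph{Two-point lower bounds.}
We use Le Cam's method with a Jensen step in the spirit of the Bretagnolle--Huber inequality \citep[see][Chapter~2]{tsybakov2009}. Measuring the allocation under a neutral instance is standard \citep{auer2002}. The idea of changing the rewards too late for the learner to react appears in \citet{abbasi2018} and \citet{mz2026}, and our average parameters $\alpha w\pm v$ are those constructed in the latter paper. What we change is their placement in time and the instance against which they are compared.

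\paragraph{Concentration of permuted sums.}
Inequalities of the form of Lemma~\ref{lem:shuffle} are known. \citet{barber2024} and \citet{lee2026} give nearly sharp scalar versions, and \citet[Theorem~3]{cheng2026} give a matrix version with a larger constant. The permanent inequality of \citet{cll2006}, combined with Hoeffding's lemma, gives a smaller constant than ours. We use none of these results. Our direct proof rests on the random swaps of \citet{dumbgen1998} and the averaging over disjoint pairs of \citet{hoeffding1963}, which \citet{kim2022} combined to study permutation tests. Applying H\"older's inequality across the classes of a partition follows \citet{janson2004}.

\section{Preliminaries}
\paragraph{Notation.}
Throughout, $\X\subset\R^d$ is a finite set of at least two arms that spans $\R^d$. A design is an element $\lambda$ of the probability simplex $\triangle_\X$, and $A(\lambda)=\sum_{x\in\X}\lambda_xxx^\top$. We write $[T]=\{1,\dots,T\}$, $\|z\|_A^2=z^\top Az$, and $\|z\|$ for the Euclidean norm.

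\begin{definition}\label{def:adj}
Let $\V$ be the vertex set of $\conv(\X)$. Distinct $x,x'\in\V$ are \textbf{adjacent} if they are the endpoints of an edge, that is, if $\argmax_{y\in\V}y^\top w=\{x,x'\}$ for some $w\in\R^d$. We write $\I$ for the set of ordered adjacent pairs and $\I^x$ for the set of vertices adjacent to $x$.
\end{definition}

\section{Non-Stationary BAI and Its Complexity}\label{sec:model}
The model is that of \citet{mz2026}. Unknown parameters $\theta_1,\dots,\theta_T\in\R^d$ are fixed in advance. In round $t$, a possibly randomized learner uses its past observations to pick $x_t\in\X$, and sees $r_t=x_t^\top\theta_t+\epsilon_t$. The noise variables are independent of each other and of the learner's random seed, and $\E e^{s\epsilon_t}\le e^{s^2/2}$ for all $s\in\R$. After round $T$ the learner names an arm $\widehat x$. With $\otheta=\frac1T\sum_t\theta_t$, the best arm, assumed unique, and the \textbf{min-gap} are
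\[
x_*=\argmax_{x\in\X}x^\top\otheta,\qquad
\Delta=\min_{x\in\V\setminus\{x_*\}}(x_*-x)^\top\otheta .
\]
The complexity, denoted $H_{\mathrm{Adjacent}}(\X,\Delta_{(1)})$ in their paper, is
\begin{equation}\label{eq:H}
H:=\frac{\rho}{\Delta^2},\qquad
\rho:=\min_{\lambda\in\triangle_\X:\,A(\lambda)\succ0}\ \max_{(x,x')\in\I}\|x-x'\|^2_{A(\lambda)^{-1}} .
\end{equation}
Adjacency enters through the optimality criterion of the simplex method, which we prove in Appendix~\ref{app:adj}. We include the weak inequality so that ties are covered.

\begin{lemma}[Adjacency]\label{lem:adj}
Let $x\in\V$ and $\theta\in\R^d$. If $(y-x)^\top\theta\ge0$ for some $y\in\X\setminus\{x\}$, then $(x'-x)^\top\theta\ge0$ for some $x'\in\I^x$. The same holds with both inequalities strict.
\end{lemma}

Excluding singular designs from Eq.~\eqref{eq:H} loses nothing, because each of them fails to measure some edge:
\begin{equation}\label{eq:singular}
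A(\lambda)v=0,\ v\ne0\quad\Longrightarrow\quad (x-x')^\top v\ne0\ \text{ for some }(x,x')\in\I .
\end{equation}
Indeed, $y^\top v$ vanishes on the support of $\lambda$ but not on all of $\X$, so the strict form of Lemma~\ref{lem:adj} applies at a vertex minimizing $y^\top v$. Since $\|z\|_{A^{-1}}^2\ge(z^\top v)^2/\|v\|_A^2$, the objective in Eq.~\eqref{eq:H} diverges near singular designs, and the minimum is attained.

\section{Lower Bound from the Last Round}
The following theorem implies Theorem~1 of \citet{mz2026}.

\begin{theorem}\label{thm:lower}
Fix $\X$, $\Delta>0$ and $T\ge1$, and let the noise be standard Gaussian. For every algorithm there are two parameter sequences with min-gap $\Delta$ whose laws $\P_+$ and $\P_-$ satisfy
\[
\max\bigl\{\P_+(\widehat x\ne x_*),\ \P_-(\widehat x\ne x_*)\bigr\}
\ \ge\ \frac12\exp\Bigl(-\frac{T}{2H}-\sqrt{\frac TH}\,\Bigr)
\ \ge\ \frac14\exp\Bigl(-\frac TH\Bigr).
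\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{First step: the instances.}
Run the algorithm on the sequence $\theta_t\equiv0$, and let $\lambda_y$ be the expected fraction of rounds in which it plays $y$. There are $(x,x')\in\I$ and $v\in\R^d$ with
\begin{equation}\label{eq:v}
(x-x')^\top v=\Delta,\qquad v^\top A(\lambda)v\le 1/H .
\end{equation}
If $A(\lambda)$ is invertible, Eq.~\eqref{eq:H} gives an adjacent pair whose difference $z=x-x'$ has $\|z\|^2_{A(\lambda)^{-1}}\ge\rho$, and we take $v=\Delta A(\lambda)^{-1}z/\|z\|^2_{A(\lambda)^{-1}}$. Otherwise we rescale the vector in Eq.~\eqref{eq:singular}.

Take $w$ for this pair from Definition~\ref{def:adj}. Under $w$, the arms $x$ and $x'$ tie and strictly beat every other vertex. Hence, for large enough $\alpha$, the parameter $\alpha w+v$ has best arm $x$, the parameter $\alpha w-v$ has best arm $x'$, and both have min-gap $\Delta$. Define
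\[
\theta^0_t=T\alpha w\,\ind{t=T},\qquad \theta^\pm_t=\theta^0_t\pm v\qquad(t\in[T]),
\]
so that $\theta^\pm_t$ has time average $\alpha w\pm v$. Let $\P_0$ and $\P_\pm$ be the corresponding laws of the seed and the rewards. Since $x_1,\dots,x_T$ are chosen before $r_T$ is seen, the expected allocation under $\P_0$ is still $\lambda$.

\paragraph{Second step: the likelihood ratios.}
Let $\xi_t=r_t-x_t^\top\theta^0_t$. Under $\P_0$, this is a standard Gaussian independent of the seed and the earlier rewards. Given the seed, the density of the rewards is a product of Gaussian densities, so
\[
\frac{d\P_\pm}{d\P_0}=\prod_{t=1}^T\frac{e^{-(\xi_t\mp x_t^\top v)^2/2}}{e^{-\xi_t^2/2}}=e^{\pm M-Q/2},
\qquad M=\sum_{t=1}^T(x_t^\top v)\,\xi_t,\quad Q=\sum_{t=1}^T(x_t^\top v)^2 .
\]
Put $\tau=T/H$. The terms of $M$ are orthogonal under $\P_0$, so Eq.~\eqref{eq:v} gives
\[
\E_0M^2=\E_0Q=T\,v^\top A(\lambda)v\le\tau .
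\]
Every output differs from $x$ or from $x'$. Bounding both likelihood ratios by the smaller one and applying Jensen's inequality, we get
\[
\P_+(\widehat x\ne x)+\P_-(\widehat x\ne x')\ \ge\ \E_0\,e^{-|M|-Q/2}\ \ge\ e^{-\E_0|M|-\E_0Q/2}\ \ge\ e^{-\sqrt\tau-\tau/2}.
\]
This proves the first inequality. The second follows from $\sqrt\tau\le(1+\tau)/2$ and $\sqrt e\le2$. \qed

\medskip
Like the original statement, Theorem~\ref{thm:lower} places no bound on $\|\theta_t\|$. Appendix~\ref{app:comp} shows that the same argument gives the original exponent $4T/H$ with parameters bounded independently of $T$.

\section{Matching Upper Bound from Swapping Pairs}
\subsection{The Algorithm}
Algorithm~\ref{alg} restates \algoname. It rounds an optimal design to a list of arms $u_1,\dots,u_T$ and plays the list in random order. We say that the list has \textbf{rounding factor} $\kappa$ if $G=\sum_iu_iu_i^\top$ is invertible and
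\begin{equation}\label{eq:round}
\max_{(x,x')\in\I}\|x-x'\|^2_{G^{-1}}\le\frac{\kappa\rho}{T}.
\end{equation}
\citet{mz2026} specify the rounding step by this guarantee with $\kappa=2$ for $T\ge d^2$, citing \citet{pukelsheim2006}. Neither their analysis nor ours uses anything else about it.

\begin{algorithm}[htbp]
\caption{\algoname{} \citep{mz2026}}\label{alg}
\begin{algorithmic}[1]
\STATE Compute a minimizer $\lambda^*$ in Eq.~\eqref{eq:H} and round it to $u_1,\dots,u_T\in\X$
\STATE Draw a uniformly random permutation $\pi$ of $[T]$
\STATE In each round $t\in[T]$, play $x_t=u_{\pi(t)}$ and record $r_t$
\STATE Set $\htheta=G^{-1}\sum_tx_tr_t$ and output any $\widehat x\in\argmax_{x\in\X}x^\top\htheta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $\|x\|\le1$ for all $x\in\X$, that $\|\theta_t\|\le1$ for all $t$, and that the min-gap is $\Delta>0$. With rounding factor $\kappa$, Algorithm~\ref{alg} satisfies
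\[
\P(\widehat x\ne x_*)\le|\I^{x_*}|\exp\Bigl(-\frac{T}{10\,\kappa H}\Bigr).
\]
\end{theorem}

For $\kappa=2$ this is Theorem~2 of \citet{mz2026} with $20$ in place of $36$. The improvement also makes the cited rounding guarantee dispensable. Simply rounding up achieves $\kappa=3$ for every $T\ge d^2$ (Appendix~\ref{app:comp}), which gives the constant $30$.

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{First step: permuted sums.}
The dependence created by the random order is handled by the following lemma.

\begin{lemma}\label{lem:shuffle}
Let $a_1,\dots,a_T\in\R^d$, let $\|\theta_t\|\le1$ for all $t$, and let $\sigma$ be a uniformly random permutation of $[T]$. Then $S=\sum_ia_i^\top(\theta_{\sigma(i)}-\otheta)$ satisfies $\E e^S\le\exp\bigl(2\sum_i\|a_i\|^2\bigr)$.
\end{lemma}

\begin{proof}
For any $b_1,\dots,b_T\in\R^d$, expanding the products gives
\begin{equation}\label{eq:pairs}
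\sum_{i<j}(a_i-a_j)^\top(b_i-b_j)=T\sum_ia_i^\top b_i-\Bigl(\sum_ia_i\Bigr)^{\!\top}\Bigl(\sum_ib_i\Bigr).
\end{equation}
Split the pairs $i<j$ into classes $C_1,\dots,C_T$ according to $i+j$ modulo $T$. The pairs within a class are disjoint. By Eq.~\eqref{eq:pairs} with $b_i=\theta_{\sigma(i)}$,
\[
S=\frac1T\sum_{k=1}^TS_k,\qquad S_k=\sum_{(i,j)\in C_k}D_{ij},\qquad D_{ij}=(a_i-a_j)^\top(\theta_{\sigma(i)}-\theta_{\sigma(j)}).
\]
Fix $k$. For each $(i,j)\in C_k$, toss an independent fair coin to decide whether to swap $\sigma(i)$ and $\sigma(j)$. The permutation remains uniform, and each swap negates its own term of $S_k$ and leaves the others unchanged. Averaging over the coins and using $|D_{ij}|\le2\|a_i-a_j\|$, we get
\[
\E e^{S_k}=\E\prod_{(i,j)\in C_k}\cosh D_{ij}\le\exp\Bigl(2\sum_{(i,j)\in C_k}\|a_i-a_j\|^2\Bigr).
\]
H\"older's inequality and Eq.~\eqref{eq:pairs} with $b_i=a_i$ now give
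\[
\E e^S\le\prod_{k=1}^T\bigl(\E e^{S_k}\bigr)^{1/T}\le\exp\Bigl(\frac2T\sum_{i<j}\|a_i-a_j\|^2\Bigr)\le\exp\Bigl(2\sum_i\|a_i\|^2\Bigr).\qedhere
\]
\end{proof}

\paragraph{Second step: the error probability.}
The rest is the least-squares decomposition and union bound of \citet{mz2026}. The arm $u_i$ is played in round $\sigma(i)$, where $\sigma=\pi^{-1}$ is uniform. For $z\in\R^d$ put $c_i=z^\top G^{-1}u_i$. Then $\sum_ic_iu_i=z$ and $\sum_ic_i^2=\|z\|^2_{G^{-1}}$, and
\[
z^\top(\htheta-\otheta)=\sum_i(c_iu_i)^\top(\theta_{\sigma(i)}-\otheta)+\sum_ic_i\epsilon_{\sigma(i)} .
\]
Integrate out the noise given $\sigma$, and then apply Lemma~\ref{lem:shuffle} with $a_i=c_iu_i$. Since $\|a_i\|\le|c_i|$,
\begin{equation}\label{eq:mgf}
\E\exp\bigl(z^\top(\htheta-\otheta)\bigr)\le\exp\Bigl(\bigl(\tfrac12+2\bigr)\sum_ic_i^2\Bigr)=\exp\Bigl(\tfrac52\|z\|^2_{G^{-1}}\Bigr).
\end{equation}
If $\widehat x\ne x_*$, Lemma~\ref{lem:adj} gives $x\in\I^{x_*}$ with $(x-x_*)^\top\htheta\ge0$, and hence $(x-x_*)^\top(\htheta-\otheta)\ge\Delta$. Fix $x\in\I^{x_*}$ and $s>0$. By Markov's inequality, Eq.~\eqref{eq:mgf} with $z=s(x-x_*)$, and Eq.~\eqref{eq:round}, this last event has probability at most
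\[
\exp\Bigl(-s\Delta+\frac{5s^2\kappa\rho}{2T}\Bigr).
\]
At $s=T\Delta/(5\kappa\rho)$ this equals $e^{-T/(10\kappa H)}$. Summing over $x\in\I^{x_*}$ finishes the proof. \qed

\section{Future Work}
For large $T$, the exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper} are about $T/(2H)$ and $T/(10\kappa H)$. Apart from rounding, their ratio of $5$ comes entirely from the permuted sum in Eq.~\eqref{eq:mgf}, which has no counterpart in the lower bound. It would be interesting to know how much of this cost is unavoidable for parameters in the unit ball. A two-point argument also says nothing about the prefactor $|\I^{x_*}|$, and we have not determined when it can be reduced.

\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2018)]{abbasi2018}
Y.~Abbasi-Yadkori, P.~Bartlett, V.~Gabillon, A.~Malek, and M.~Valko.
Best of both worlds: Stochastic \& adversarial best-arm identification.
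In \emph{Conference on Learning Theory}, pages 918--949, 2018.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Barber(2024)]{barber2024}
R.~F. Barber.
Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables.
\emph{Electronic Communications in Probability}, 29:1--13, 2024.

\bibitem[Carlen et~al.(2006)]{cll2006}
E.~Carlen, E.~H. Lieb, and M.~Loss.
An inequality of Hadamard type for permanents.
\emph{Methods and Applications of Analysis}, 13(1), 2006.

\bibitem[Cheng and Barber(2026)]{cheng2026}
C.~Cheng and R.~F. Barber.
Concentration inequalities for exchangeable tensors and matrix-valued data.
arXiv:2601.20152, 2026.

\bibitem[D\"umbgen(1998)]{dumbgen1998}
L.~D\"umbgen.
Symmetrization and decoupling of combinatorial random elements.
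\emph{Statistics \& Probability Letters}, 39(4):355--361, 1998.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Janson(2004)]{janson2004}
S.~Janson.
Large deviations for sums of partly dependent random variables.
\emph{Random Structures \& Algorithms}, 24(3):234--248, 2004.

\bibitem[Kaufmann et~al.(2016)]{kaufmann2016}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem[Kim et~al.(2022)]{kim2022}
I.~Kim, S.~Balakrishnan, and L.~Wasserman.
Minimax optimality of permutation tests.
\emph{Annals of Statistics}, 50(1):225--251, 2022. arXiv:2003.13208.

\bibitem[Lee and Kim(2026)]{lee2026}
S.~Lee and I.~Kim.
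A sharper Hoeffding bound for weighted sums of exchangeable random variables.
arXiv:2608.04900, 2026.

\bibitem[Maynard-Zhang et~al.(2026)]{mz2026}
L.~Maynard-Zhang, Z.~Xiong, K.~Jamieson, and M.~Fazel.
On the complexity of best-arm identification in non-stationary linear bandits.
arXiv:2603.10346, 2026.

\bibitem[Pukelsheim(2006)]{pukelsheim2006}
F.~Pukelsheim.
\emph{Optimal Design of Experiments}. SIAM, 2006.

\bibitem[Soare et~al.(2014)]{soare2014}
M.~Soare, A.~Lazaric, and R.~Munos.
Best-arm identification in linear bandits.
In \emph{Advances in Neural Information Processing Systems}, volume~27, 2014.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Xiong et~al.(2024)]{xiong2024}
Z.~Xiong, R.~Camilleri, M.~Fazel, L.~Jain, and K.~Jamieson.
A/B testing and best-arm identification for linear bandits with robustness to non-stationarity.
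In \emph{International Conference on Artificial Intelligence and Statistics}, pages 1585--1593, 2024.

\bibitem[Ziegler(1995)]{ziegler1995}
G.~M. Ziegler.
\emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:adj}}\label{app:adj}
This is the classical vertex-figure argument \citep[see][]{ziegler1995}.

\begin{proof}
Choose $h$ such that $x$ is the only maximizer of $y^\top h$ on $\X$. For $y\in\X\setminus\{x\}$ let
\[
q_y=\frac{y-x}{(x-y)^\top h}.
\]
This is a positive multiple of $y-x$, and $q_y^\top h=-1$. Let $q$ be a vertex of the polytope $\conv\{q_y\}$ that maximizes $q^\top\theta$. Both forms of the lemma follow once we find $x'\in\I^x$ with $q_{x'}=q$.

Choose $g$ such that $q$ is the only maximizer of $p^\top g$ over $p\in\conv\{q_y\}$, and set $w=g+(q^\top g)h$. Then $q_y^\top w=(q_y-q)^\top g\le0$, with equality exactly when $q_y=q$. So the arms maximizing $y^\top w$ are $x$ and those with $q_y=q$. There is at least one of the latter, and they all lie on the ray from $x$ in direction $q$. Let $x'$ be the farthest. The face of $\conv(\X)$ exposed by $w$ is then the segment from $x$ to $x'$, so $x'\in\I^x$.
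\end{proof}

\section{Bounded Instances and Rounding}\label{app:comp}
The two propositions below justify the remarks made after the theorems. Neither is used in their proofs.

\begin{proposition}
There is a constant $B$, depending only on $\X$, such that Theorem~\ref{thm:lower} holds with the bound $\frac14e^{-4T/H}$ for sequences satisfying $\max_t\|\theta^\pm_t\|\le B\Delta$. In particular, these parameters lie in the unit ball when $\Delta\le1/B$.
\end{proposition}

\begin{proof}
Let $m=\lceil T/2\rceil$. Let $\lambda\in\triangle_\X$ be the expected allocation over the first $m$ rounds under $\theta_t\equiv0$, and let $\nu$ be the uniform design. Choose $(x,x')$ and $v$ as in Eq.~\eqref{eq:v} for the design $(\lambda+\nu)/2$. Then $v^\top A(\lambda)v$ and $v^\top A(\nu)v$ are both at most $2/H=2\Delta^2/\rho$. As $A(\nu)\succ0$, we have $\|v\|\le B_1\Delta$. If one $w$ is fixed in advance for each of the finitely many edges, we may therefore take $\alpha=B_2\Delta$. Here $B_1$ and $B_2$ depend only on $\X$. Set
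\[
\theta^0_t=\frac{T}{T-m+1}\,\alpha w\,\ind{t\ge m},\qquad
\theta^\pm_t=\theta^0_t\pm\frac Tm\,v\,\ind{t\le m}.
\]
The time averages are again $\alpha w\pm v$, and $\|\theta^\pm_t\|\le2\alpha\|w\|+2\|v\|$. Under $\P_0$, the first $m$ arms have expected allocation $\lambda$. The second step of the proof of Theorem~\ref{thm:lower} now applies with sums over $t\le m$, with $(T/m)v$ in place of $v$, and with $\tau=4T/H$, because $\E_0Q=(T^2/m)\,v^\top A(\lambda)v\le4T/H$.
\end{proof}

The next proposition is a crude form of standard design rounding \citep[Chapter~12]{pukelsheim2006}.

\begin{proposition}
For every $T\ge d^2$, the design $\lambda^*$ can be rounded with factor $\kappa=3$.
\end{proposition}

\begin{proof}
Minimize $\sum_x\mu_x$ subject to $\mu\ge0$ and $\sum_x\mu_xxx^\top=A(\lambda^*)$. This linear program has $d(d+1)/2$ equality constraints, and $\lambda^*$ is feasible. A basic optimal solution $\mu$ therefore has at most $d(d+1)/2$ nonzero entries and total mass at most $1$. List each arm $x$ exactly $\lceil T\mu_x/3\rceil$ times. Since $d^2-3d+6>0$, the length of the list is strictly less than
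\[
\frac T3+\frac{d(d+1)}2\le\frac T3+\frac{2d^2}3+1\le T+1 .
\]
Pad it to length $T$ with arbitrary arms. Then $G\succeq\frac T3A(\lambda^*)$, which gives Eq.~\eqref{eq:round} with $\kappa=3$.
\end{proof}

\end{document}
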